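\documentclass[11pt,a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath, amsthm}
\usepackage{geometry}

\def\RR{{\bf R}}
\def\QQ{{\bf Q}}
\def\val{\mathop{\rm val}}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\title{A laminarity-preserving primal-dual algorithm \\
for skew-supermodular cut-covering LPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cut-covering linear program of a skew-supermodular function $f$.
Hirai suggested that it may admit a primal-dual algorithm
that keeps the dual solution laminar, as the blossom algorithm does for matching.
We give such an algorithm.
It is deterministic and strongly polynomial, does not use the ellipsoid method,
and accesses $f$ only through its values and a yes/no test of feasibility.
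It rests on a structure theorem: seen from any of its points,
the feasible region is within a polynomial factor of a polyhedron
described by fewer than $|V|$ circulation problems,
although the region itself need not have a compact formulation.
We also give implications for iterative rounding, radial cones,
and the intersection of many polymatroids.
\end{abstract}

\section{Introduction}
Let $G = (V,E)$ be an undirected graph with $n \geq 2$ vertices and $m \geq 1$ edges,
where parallel edges are allowed.
We write ${\cal S}(V)$ for the set of bi-partitions of $V$,
and name a bi-partition by either of its sides.
Two members $X,Y$ {\em cross} if none of
$X \cap Y$, $X \setminus Y$, $Y \setminus X$, $V \setminus (X \cup Y)$ is empty,
and a family without crossing pairs is {\em laminar}.
Let $f:{\cal S}(V) \to \QQ_+$ satisfy $f(\emptyset) = 0$ and be {\em skew-supermodular}:
\begin{equation}\label{eqn:skew}
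f(X) + f(Y) \leq \max\{f(X \cap Y) + f(X \cup Y),\ f(X \setminus Y) + f(Y \setminus X)\}
\quad (X,Y \subseteq V).
\end{equation}
Let $\delta X$ be the set of edges with exactly one end in $X$.
An edge-weight $x$ {\em covers} $f$ if
$x(\delta X) := \sum_{e \in \delta X} x(e) \geq f(X)$ for all $X$.
Given a cost $a \in \QQ_+^E$, a $\{0,\pm 1\}$-matrix $A$ with $p$ rows, and $b \in \QQ^p$,
we consider the {\em skew-supermodular cut-covering LP}
\begin{equation}\label{eqn:LP}
\mbox{minimize } a \cdot x \quad \mbox{subject to} \quad
x \geq 0, \quad Ax \geq b, \quad x(\delta X) \geq f(X) \ \ (X \in {\cal S}(V)).
\end{equation}
The side constraints $Ax \geq b$ can express capacities, degree bounds, and fixed edges.
Thus (\ref{eqn:LP}) contains the standard LPs for perfect matching, $T$-join,
survivable network design, and the traveling salesman problem.
Its dual has a variable $\lambda(X) \geq 0$ for each $X$, and a variable for each row of $A$.
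A dual solution is {\em laminar} if the support of $\lambda$ is laminar.
We denote the feasible region of (\ref{eqn:LP}) by $P$.
For ${\cal F} \subseteq {\cal S}(V)$, let $P({\cal F})$ be the relaxation
that keeps the cut constraints only for $X \in {\cal F}$,
and let $\val({\cal F})$ be the minimum cost over $P({\cal F})$.

Extending a result of Karzanov~\cite{Kar96},
Hirai~\cite{Hirai16} showed that any dual solution can be uncrossed
into a laminar one in strongly polynomial time.
Following~\cite{HP}, he deduced that a laminar solution is optimal
whenever it is locally optimal among laminar solutions.
He closed by suggesting that there may be a laminarity-preserving primal-dual algorithm
for the whole class, in the manner of Edmonds' blossom algorithm~\cite{Edmonds65}.
His local-to-global property does not say how to find an improvement,
or how many improvements are needed.

For general $f$, the known polynomial time algorithms for (\ref{eqn:LP}) are
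the ellipsoid method~\cite{GLS} and other general-purpose methods using a separation oracle.
Their number of steps can be made independent of $a$~\cite{FT87,DVZ},
but it depends on the values of $f$.
For arbitrary LPs given by a separation oracle, a dependence on the right-hand side
is unavoidable~\cite[Proposition 1.4]{DVZ}.
Tardos' strongly polynomial algorithm~\cite{Tardos86} needs a formulation of polynomial size,
and by Rothvoss' theorem~\cite{Rothvoss17} there is none even for perfect matching.
For the subclass of proper functions,
Feldmann, K\"onemann, Pashkovich and Sanit\`a~\cite{FKPS}
gave a strongly polynomial approximation scheme.
For matching, Barahona~\cite{Barahona93} and
Chandrasekaran, V\'egh and Vempala~\cite{CVV16}
gave exact algorithms that solve a polynomial sequence of small LPs;
the latter maintains a laminar family.

Our aim is to give the algorithm suggested in~\cite{Hirai16}.
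We use an evaluation oracle of $f$ and a {\em feasibility oracle},
which takes nonnegative weights on the pairs of $V$ and answers only whether they cover $f$.
This question is itself an instance of (\ref{eqn:LP}), with all variables fixed,
so any algorithm for (\ref{eqn:LP}) must be able to answer it.
The algorithm has the following form, where $Q(x)$ and the repair of $y$
are defined in Section~\ref{sec:proof}.
\begin{description}
\item[Primal-dual algorithm]
\item[Input:] A point $x \in P$, the zero dual solution, and ${\cal L} = \emptyset$.
\item[Step 1:] Find an optimal vertex $y$ of $P({\cal L})$. If $y$ covers $f$, then stop.
\item[Step 2:] Minimize the cost over a compact relaxation $Q(x)$ of $P$.
This gives a minimizer $w$ and a small family ${\cal F}$ with $\val({\cal F}) \geq a \cdot w$.
\item[Step 3:] Replace $x$ by the cheaper of two points of $P$:
the point $x + (w-x)/(mn^2)$, and the repair of $y$.
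\item[Step 4:] Find an optimal dual solution for $P({\cal L} \cup {\cal F})$, and uncross it.
Replace ${\cal L}$ by the support of the resulting $\lambda$. Go to {\bf step 1}.
\end{description}

\begin{Thm}\label{thm:main}
Given the two oracles, the LP (\ref{eqn:LP}) can be solved in deterministic strongly polynomial time.
If it is feasible, we obtain an optimal vertex and a laminar optimal dual solution.

More precisely, after a preprocessing that adds $n-1$ edges and perturbs the cost,
the above algorithm maintains a primal feasible solution and a laminar dual feasible solution.
Each iteration worsens neither of them,
and multiplies their duality gap by at most $1 - 1/((m+n)n^2)$.
The number of iterations is bounded by a polynomial in $n,m,p$.
\end{Thm}
Here strongly polynomial means that the number of arithmetic operations and oracle calls
is polynomial in $n,m,p$, and that all numbers have size polynomial in
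the size of the input and the maximum size of a value of $f$.
Unlike the blossom algorithm, ours is not purely combinatorial:
its subproblems are explicit LPs with $\{0,\pm1\}$-matrices.
They come from the following structure theorem.
\begin{Thm}\label{thm:local}
For every $x \in P$ there is a polyhedron $Q(x)$ with
\[
x + \frac{1}{mn^2}\,(Q(x) - x) \ \subseteq \ P \ \subseteq \ Q(x)
\]
that has an extended formulation with at most $n^3 + m + p$ inequalities and a $\{0,\pm1\}$-matrix.
Given the two oracles, the formulation can be constructed in strongly polynomial time.
\end{Thm}

The proofs draw on several known ideas.
Ventura and Eisenbrand~\cite{VE03} gave compact formulations for
the cones at vertices of matching and $T$-join polyhedra,
and the proof in~\cite{WW18} groups tight cuts by an edge that they contain.
We group all cuts in a similar way, by their heaviest edge.
Exchange capacities come from the theory of submodular flows~\cite{Fujishige}.
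For nonnegative submodular functions,
the approximation by a directed cut function in Lemma~\ref{lem:cap}~(a) is due to~\cite{DDSSS},
and a polynomial bound on the number of orders of magnitude of the values is due to~\cite{GGJ17}.
Jumping over empty ranges of magnitude is in the spirit of~\cite{VY96}.

Section~\ref{sec:proof} proves both theorems.
Section~\ref{sec:implications} derives their consequences,
and extends them to cross-closed families.

\section{Proof}\label{sec:proof}
We write $\|\cdot\|$ for the maximum norm, and put $\rho := mn^2$.
For an edge-weight $z$, the {\em slack} of $X$ is $h_z(X) := z(\delta X) - f(X)$.
For disjoint $X,Y$, let $z(X,Y)$ be the total weight of the edges between $X$ and $Y$.
Recall the identities
\begin{eqnarray}
z(\delta X) + z(\delta Y) & = & z(\delta (X \cap Y)) + z(\delta (X \cup Y))
+ 2 z(X \setminus Y, Y \setminus X) \label{eqn:id1} \\
& = & z(\delta (X \setminus Y)) + z(\delta (Y \setminus X))
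+ 2 z(X \cap Y, V \setminus (X \cup Y)). \label{eqn:id2}
\end{eqnarray}
We use three published algorithms.
\begin{itemize}
\item[(T)] Tardos~\cite{Tardos86}:
An explicit LP with a $\{0,\pm1\}$-matrix, and its dual, can be solved in strongly polynomial time,
for arbitrary rational cost and right-hand side.
If the feasible region is pointed, Gaussian elimination turns an optimal solution into an optimal vertex.
\item[(FT)] Frank and Tardos~\cite{FT87}:
Given $a \in \QQ^m$ and a positive integer $N$, one can find,
with a number of operations polynomial in $m$ and $\log N$ and in polynomial space,
an integer vector $\bar a$ with $\|\bar a\| \leq 2^{4m^3} N^{m(m+2)}$ such that
$a \cdot z$ and $\bar a \cdot z$ have the same sign for all integer $z$ with $\|z\|_1 < N$.
\item[(H)] Hirai~\cite[Theorem 2]{Hirai16}:
Any $\lambda \geq 0$ can be uncrossed in time polynomial in $n$ and the size of its support.
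The result has laminar support, the value $\sum_X \lambda(X) f(X)$ does not decrease,
and no load $\sum_{X: e \in \delta X} \lambda(X)$ increases.
\end{itemize}
We also need an upper bound on $f$.
For a partition $\Pi$ of $V$, let $\phi(\Pi) := \sum_{W \in \Pi} f(W)$.
\begin{Lem}\label{lem:bound}
If $X$ is a union of members of $\Pi$, then $f(X) \leq \phi(\Pi)$.
\end{Lem}
\begin{proof}
We use induction on $|\Pi|$, and may assume $X \neq \emptyset, V$.
Take $U,W \in \Pi$ with $U \subseteq X$ and $W \cap X = \emptyset$,
and let $\Pi'$ be obtained by merging them.
Both $X \cup W$ and $X \setminus U$ are unions of members of $\Pi'$.
By (\ref{eqn:skew}) for $X$ and $U \cup W$,
\[
f(X) + f(U \cup W) \leq \max \{f(U), f(W)\} + \phi(\Pi') \leq \phi(\Pi) + f(U \cup W). \qedhere
\]
\end{proof}
In particular, all values of $f$ are at most $F := \sum_{v \in V} f(\{v\})$.

\paragraph{1.}
We first describe the slacks of all cuts, up to a polynomial factor, by fewer than $n^3$ numbers.
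Fix $x \in P$, and write $h := h_x$.
Order the edges so that $x$ is nonincreasing.
For an edge $e$, let $V_e$ be the partition of $V$ into the connected components
of the graph formed by the edges preceding $e$.
Call $e$ {\em leading} if its ends lie in two different members of $V_e$,
and in this case name these members $s$ and $t$.
There are at most $n-1$ leading edges.
We identify a subset of $V_e$ with the union of its members, and let
\[
{\cal C}_e := \{ X \subseteq V_e \mid s \in X,\ t \not\in X \}.
\]
If $\delta X \neq \emptyset$, then the first edge $e$ of $\delta X$ is leading,
and $X$ or its complement belongs to ${\cal C}_e$.
If $\delta X = \emptyset$, then $f(X) = 0$ since $x$ covers $f$, and the constraint for $X$ is void.

For $X \in {\cal C}_e$, put $\bar h(X) := \min\{h(X), x(e)\}$.
The edge $e$ is a heaviest edge of $\delta X$, so $h(X) \leq x(\delta X) \leq m\, x(e)$. Hence
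\begin{equation}\label{eqn:trunc}
\bar h(X) \leq h(X) \leq m\, \bar h(X).
\end{equation}
The next lemma says that $f$ is supermodular on the members of ${\cal C}_e$ with small slack.
\begin{Lem}\label{lem:super}
Let $X,Y \in {\cal C}_e$ satisfy $h(X), h(Y) < x(e)$.
Then $f(X) + f(Y) \leq f(X \cap Y) + f(X \cup Y)$, and
\[
h(X \cap Y) + h(X \cup Y) + 2x(X \setminus Y, Y \setminus X) \leq h(X) + h(Y).
\]
\end{Lem}
\begin{proof}
The edge $e$ joins $X \cap Y$ and $V \setminus (X \cup Y)$.
If $f(X) + f(Y) \leq f(X \setminus Y) + f(Y \setminus X)$ held, then (\ref{eqn:id2}) would give
$h(X) + h(Y) \geq h(X \setminus Y) + h(Y \setminus X) + 2x(e) \geq 2x(e)$, a contradiction.
So the first claim follows from (\ref{eqn:skew}), and the second from (\ref{eqn:id1}).
\end{proof}
For distinct $u,v \in V_e$, define the {\em exchange capacity}
\[
c_e(u,v) := \min \{ \bar h(X) \mid X \in {\cal C}_e,\ u \in X,\ v \not\in X \},
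\]
where the minimum over the empty set is $x(e)$.
For a function $k$ on ordered pairs and $X \subseteq V_e$,
we write $k[X] := \sum_{u \in X,\, v \not\in X} k(u,v)$.
This sum has at most $n^2/4$ terms.
\begin{Lem}\label{lem:cap}
Let $e$ be a leading edge.
\begin{itemize}
\item[{\rm (a)}] $\max_{u \in X,\, v \not\in X} c_e(u,v) \leq \bar h(X) \leq c_e[X]$
for all $X \in {\cal C}_e$.
\item[{\rm (b)}] $x(u,v) \leq m\,(c_e(u,v) + c_e(v,u))$ for all distinct $u,v \in V_e$.
\end{itemize}
\end{Lem}
\begin{proof}
(a) The left inequality holds by definition.
For $Y,Z \in {\cal C}_e$, both $\bar h(Y \cap Z)$ and $\bar h(Y \cup Z)$
are at most $\bar h(Y) + \bar h(Z)$.
This is clear if the sum is at least $x(e)$, and otherwise follows from Lemma~\ref{lem:super}.
For $u \in X$ and $v \not\in X$, let $X_{uv}$ attain $c_e(u,v)$.
Then $X = \bigcup_{u \in X} \bigcap_{v \not\in X} X_{uv}$, which gives the right inequality.

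(b) Since $x(u,v) \leq m\, x(e)$, we may assume $c_e(u,v) + c_e(v,u) < x(e)$.
Then the two capacities are the slacks of sets $X,Y \in {\cal C}_e$
with $u \in X \setminus Y$ and $v \in Y \setminus X$.
Lemma~\ref{lem:super} gives $2x(u,v) \leq h(X) + h(Y)$.
\end{proof}

\begin{Lem}\label{lem:compute}
Numbers $\tilde c_e(u,v)$ with $c_e(u,v) \leq \tilde c_e(u,v) \leq 2c_e(u,v)$
can be computed in strongly polynomial time. Each of them is $x(e)$ or the slack of a set.
\end{Lem}
\begin{proof}
First, if $z \geq 0$ does not cover $f$, then we can find a violated set as follows.
Go through all pairs of $V$.
Raise the weight of the current pair by $F$, and undo this if the result covers $f$.
The final weight still violates some $X$.
No pair that remains raised is separated by $X$, since $f(X) \leq F$.
Every other pair is separated by $X$,
since otherwise $X$ would have been violated when that pair was tried.
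Thus we know $X$.

Now fix $e,u,v$, and let $0 < \theta \leq x(e)$.
Obtain $z \geq 0$ from $x$ by subtracting $\theta$ on $e$,
adding $\theta$ on every edge preceding $e$,
and adding new edges of weight $\theta$ between $s$ and $u$ (if $u \neq s$)
and between $t$ and $v$ (if $v \neq t$).
A cut violated by $z$ must contain $e$ and no raised or new edge.
So, up to complement, the violated sets are exactly the
$X \in {\cal C}_e$ with $u \in X$, $v \not\in X$ and $h(X) < \theta$.
Hence we can find such a set if there is one.

Start with $\tilde c := x(e)$.
While $\tilde c > 0$ and such a set $X$ exists for $\theta = \tilde c/2$, replace $\tilde c$ by $h(X)$.
At the end we have $c_e(u,v) \leq \tilde c \leq 2c_e(u,v)$.
By Lemma~\ref{lem:cap}~(a), each positive value $h(X)$ found lies in $[\sigma, n^2\sigma]$,
where $\sigma$ is one of the at most $n^2$ values of $c_e$.
Since $\tilde c$ is at least halved in each round, there are $O(n^2 \log n)$ rounds.
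\end{proof}

\paragraph{2.}
We next prove Theorem~\ref{thm:local} and implement step 2.
By (\ref{eqn:trunc}) and Lemmas~\ref{lem:cap}~(a) and~\ref{lem:compute},
\begin{equation}\label{eqn:sandwich}
h(X) \leq 2m\, \tilde c_e[X] \leq \rho\, h(X) \quad (X \in {\cal C}_e).
\end{equation}
Introduce variables $d \in \RR^E$, and variables $\xi_e(u,v) = -\xi_e(v,u)$
for every leading edge $e$ and distinct $u,v \in V_e$.
Write $k_e(u,v) := d(u,v) + 2m\, \tilde c_e(u,v)$, which is an affine function of $d$.
Consider the system
\begin{eqnarray}
&& x + d \geq 0, \quad A(x+d) \geq b, \label{eqn:Q1} \\
&& \xi_e(u,v) \leq k_e(u,v) \qquad (e \mbox{ leading},\ u \neq t,\ v \neq s), \label{eqn:Q2} \\
&& {\textstyle \sum_{v \neq u}}\, \xi_e(u,v) = 0 \qquad (e \mbox{ leading},\ u \in V_e). \label{eqn:Q3}
\end{eqnarray}
Let $Q(x)$ be the set of points $x + d$ over all its solutions $(d,\xi)$.
The system has a $\{0,\pm1\}$-matrix and at most $n^3 + m + p$ inequalities.

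Suppose that $d$ satisfies (\ref{eqn:Q1}). By Lemma~\ref{lem:cap}~(b),
\begin{equation}\label{eqn:pair}
k_e(u,v) + k_e(v,u) \geq 2d(u,v) + 2x(u,v) \geq 0.
\end{equation}
So, for each $e$, (\ref{eqn:Q2}) and (\ref{eqn:Q3}) form a circulation problem
in which no lower bound exceeds the corresponding upper bound.
Pairs leaving $t$ or entering $s$ have infinite capacity.
By Hoffman's circulation theorem~\cite[Theorem 11.2]{Schrijver},
the problem is feasible if and only if
the total capacity leaving every subset of $V_e$ is nonnegative.
This capacity is infinite for a nonempty proper subset outside ${\cal C}_e$.
Therefore $x + d \in Q(x)$ if and only if (\ref{eqn:Q1}) holds and
\begin{equation}\label{eqn:Qcut}
k_e[X] = d(\delta X) + 2m\, \tilde c_e[X] \geq 0 \quad (e \mbox{ leading},\ X \in {\cal C}_e).
\end{equation}
If $x + d \in P$, then $d(\delta X) \geq -h(X)$, and (\ref{eqn:Qcut}) follows from (\ref{eqn:sandwich}).
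If $x + d \in Q(x)$, then $d(\delta X) \geq -\rho\, h(X)$ by (\ref{eqn:sandwich}),
and so $x + d/\rho$ covers $f$.
This point lies between $x$ and $x+d$, and hence also satisfies the other constraints of $P$.
This proves Theorem~\ref{thm:local}.

\begin{Lem}\label{lem:step2}
In strongly polynomial time we can find a minimizer $w$ of the cost over $Q(x)$
and a family ${\cal F}$ of at most $n^2$ sets such that $\val({\cal F}) \geq a \cdot w$.
\end{Lem}
\begin{proof}
Minimize $a \cdot d$ subject to (\ref{eqn:Q1})--(\ref{eqn:Q3}).
The origin is feasible, and the objective is bounded below since $a \geq 0$.
The feasible region is pointed, since $d \geq -x$ and
each variable $\xi_e(u,v)$ or its negative is bounded above in (\ref{eqn:Q2}).
By (T), find an optimal vertex, which gives $w$,
and optimal dual multipliers $\pi_e(u)$ of (\ref{eqn:Q3}).
With the appropriate sign convention,
$a \cdot (w - x)$ is the minimum of the Lagrangian
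\begin{equation}\label{eqn:lagr}
a \cdot d - \sum_e \ \sum_{u,v:\, \pi_e(u) > \pi_e(v)} (\pi_e(u) - \pi_e(v))\, \xi_e(u,v)
\end{equation}
subject to (\ref{eqn:Q1}) and (\ref{eqn:Q2}) only.
Under these constraints $\xi_e(t,v)$ and $\xi_e(v,s)$ can be increased without bound.
As the minimum is finite, we have $\pi_e(t) \leq \pi_e(v) \leq \pi_e(s)$ for all $v$.
Hence the level sets $X_{e,\theta} := \{ v \mid \pi_e(v) \geq \theta \}$
with $\pi_e(t) < \theta \leq \pi_e(s)$ belong to ${\cal C}_e$.
Let ${\cal F}$ consist of all of them.

Take any $z \in P({\cal F})$, and put $d := z - x$.
Set $\xi_e(u,v) := k_e(u,v)$ whenever $\pi_e(u) > \pi_e(v)$,
and do the same for one of the two orders of each pair with $\pi_e(u) = \pi_e(v)$.
By (\ref{eqn:pair}), this satisfies (\ref{eqn:Q2}).
The inner sum in (\ref{eqn:lagr}) now equals
$\int_{\pi_e(t)}^{\pi_e(s)} k_e[X_{e,\theta}]\, {\rm d}\theta$.
The integrand is nonnegative by (\ref{eqn:sandwich}),
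because $d(\delta X) \geq -h(X)$ for $X \in {\cal F}$.
Thus $a \cdot (z - x) \geq a \cdot (w - x)$.
\end{proof}

\paragraph{3.}
We now describe the preprocessing.
Add to $G$ a spanning tree of new edges, with zero entries in $a$ and zero columns in $A$.
Let $r$ be its incidence vector.
From now on $m$ and $\rho$ refer to the enlarged graph, and $\Delta := m!$.
Call a nonzero integer vector $z$ {\em small} if $\|z\| \leq \Delta$.
Apply (FT) with $N = m\Delta + 1$ to obtain $\bar a$, which is nonnegative.
Put $B := \Delta + 1$, $q := (1,B,\ldots,B^{m-1})$, and
\[
a' := \left( 1 + \Delta \|B^m \bar a + q\|_1 \right) r + B^m \bar a + q.
\]
Then $a'$ is a positive integer vector with $\log \|a'\|_1 = O(m^3 \log m)$.
For small $z$ we have $0 < |q \cdot z| < B^m$.
So $a' \cdot z$ is nonzero,
and has the sign of the first nonzero entry of $(r \cdot z,\ a \cdot z,\ q \cdot z)$.

Let ${\cal F}$ be any family, and let $y$ be a vertex of $P({\cal F})$ minimizing $a'$.
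By Cramer's rule, the cone of feasible directions at $y$ is generated by small vectors $z_i$.
By optimality, $a' \cdot z_i \geq 1$ for all $i$.
For $z \in P({\cal F})$, write $z - y = \sum_i \alpha_i z_i$ with $\alpha_i \geq 0$.
This shows that $y$ minimizes $(r \cdot z,\ a \cdot z)$ lexicographically over $P({\cal F})$, and that
\begin{equation}\label{eqn:sharp}
\|z - y\| \leq \Delta\, a' \cdot (z - y) \quad (z \in P({\cal F})).
\end{equation}

We run the algorithm on the enlarged graph with cost $a'$.
To start, find $x^0 \geq 0$ with $Ax^0 \geq b$ by (T), and put $x := x^0 + Fr \in P$.
If there is no such $x^0$, then the LP is infeasible.
Suppose that the algorithm stops with ${\cal L}$ and $y$.
If $r \cdot y > 0$, then no point of $P({\cal L})$ avoids the new edges,
and the original LP is infeasible.
If $r \cdot y = 0$, then $y$ is an optimal vertex both of the original LP and of its restriction to ${\cal L}$.
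Solving the dual of that restriction by (T) then gives
a laminar optimal dual solution of the original LP.
So it suffices to analyze this run, and in the rest of this section we write $a$ for $a'$.

\paragraph{4.}
We define the repair of $y$ used in step 3.
Suppose that the algorithm does not stop in step 1, and let
\[
\gamma := a \cdot (x - y) = a \cdot x - \val({\cal L}), \qquad \tau := 2m\Delta\gamma.
\]
By (\ref{eqn:sharp}) we have $\|x - y\| \leq \Delta\gamma$.
In particular $\gamma > 0$, as $x \neq y$.
Call an edge $e$ {\em heavy} if $x(e) \geq n^2\tau$,
and let $\Pi$ be the partition of $V$ into the connected components of the graph of heavy edges.
For a heavy leading edge $e$, let
\[
{\cal D}_e := \{ X \in {\cal C}_e \mid \tilde c_e(u,v) \leq \tau \mbox{ for all } u \in X,\ v \not\in X \}.
\]
These are the members of ${\cal C}_e$ that no arc of the digraph
$\{ (u,v) \mid \tilde c_e(u,v) > \tau \}$ leaves.
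So ${\cal D}_e$ is closed under union and intersection,
and a maximal chain ${\cal M}_e$ of ${\cal D}_e$
is found by sorting the strong components of this digraph topologically.
The chain has at most $n-1$ members, and is empty if ${\cal D}_e$ is empty.
For $X \in {\cal D}_e$, Lemma~\ref{lem:cap}~(a) gives $\bar h(X) \leq n^2\tau/4 < x(e)$, and therefore
\begin{equation}\label{eqn:D}
h_x(X) \leq n^2\tau/4 < x(e) \quad (X \in {\cal D}_e).
\end{equation}
The {\em repair} of $y$ is the point $y + \mu r$, where
\[
\mu := \phi(\Pi) + \sum_{e} \sum_{X \in {\cal M}_e} |h_y(X)|
\]
and $e$ runs over the heavy leading edges.
\begin{Lem}\label{lem:repair}
$y + \mu r \in P$.
\end{Lem}
\begin{proof}
We have $Ar = 0$, and $r(\delta X) \geq 1$ for $X \neq \emptyset, V$.
So it suffices to show $h_y(X) \geq -\mu$ for every $X$.
If $\delta X$ has no heavy edge, then $h_y(X) \geq -f(X) \geq -\phi(\Pi)$ by Lemma~\ref{lem:bound}.
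Otherwise we may assume $X \in {\cal C}_e$ for a heavy leading edge $e$.
If $X \not\in {\cal D}_e$, then $h_x(X) > \tau/2 = m\Delta\gamma$
by Lemmas~\ref{lem:cap}~(a) and~\ref{lem:compute}, and hence $h_y(X) \geq 0$.

Suppose that $X \in {\cal D}_e$.
By (\ref{eqn:D}) and Lemma~\ref{lem:super}, $f$ is supermodular on ${\cal D}_e$.
Since $y \geq 0$, the function $h_y$ is submodular on ${\cal D}_e$.
Let ${\cal M}_e$ be $X_0 \subset X_1 \subset \cdots \subset X_l$.
By maximality, $X_0 \subseteq X \subseteq X_l$,
and each $X_i \setminus X_{i-1}$ is contained in $X$ or disjoint from $X$.
Let $I$ be the set of indices of the first kind.
For $i \in I$, submodularity for $X \cap X_i$ and $X_{i-1}$ gives
$h_y(X \cap X_i) - h_y(X \cap X_{i-1}) \geq h_y(X_i) - h_y(X_{i-1})$.
Summing these, we obtain
\[
h_y(X) \geq h_y(X_0) + \sum_{i \in I} \left( h_y(X_i) - h_y(X_{i-1}) \right).
\]
Each $h_y(X_i)$ has coefficient $0$ or $\pm 1$ on the right. Thus $h_y(X) \geq -\mu$.
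\end{proof}

\paragraph{5.}
Finally we bound the number of iterations.
By Theorem~\ref{thm:local} and Lemma~\ref{lem:repair}, step 3 keeps $x$ in $P$.
By (H), step 4 produces a laminar dual feasible solution;
the multipliers of $Ax \geq b$ are unchanged by the uncrossing.
Mark the values in the next iteration by $+$.
The new dual objective value lies between $\val({\cal L} \cup {\cal F})$ and $\val({\cal L}^+)$.
Likewise the old one is at most $\val({\cal L})$.
So the dual value does not decrease, and the old duality gap is at least $\gamma$.

Let $\Gamma := a \cdot (x - w) \geq 0$.
Then $a \cdot x^+ \leq a \cdot x - \Gamma/\rho$.
By Lemma~\ref{lem:step2}, $\val({\cal L} \cup {\cal F}) \geq a \cdot x - \min\{\gamma, \Gamma\}$.
Hence
\begin{equation}\label{eqn:linear}
\gamma^+ \leq a \cdot x^+ - \val({\cal L} \cup {\cal F})
\leq \min\{\gamma,\Gamma\} - \Gamma/\rho \leq (1 - 1/\rho)\, \gamma.
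\end{equation}
The second expression also bounds the new duality gap.
This proves the rate stated in Theorem~\ref{thm:main}.

For exact termination, let $x^*$ be an optimal vertex of $P$,
and apply the definitions of paragraph~1 to $x^*$.
Let $\Sigma$ be the set of positive numbers among the entries of $x^*$,
the entries of $Ax^* - b$, and the exchange capacities at $x^*$.
This set is used only in the analysis, and $|\Sigma| \leq n^3 + m + p$.
By (\ref{eqn:trunc}) and Lemma~\ref{lem:cap}~(a), it has the following property.
\begin{itemize}
\item[(S)] If a constraint of (\ref{eqn:LP}) has positive slack at $x^*$,
then this slack lies in $[\sigma, \rho\sigma]$ for some $\sigma \in \Sigma$.
\end{itemize}
Put $R := 2\rho^2 \Delta \|a\|_1$, and note that $R \geq 4\rho\Delta$.
\begin{Lem}\label{lem:jump}
Suppose that $\Sigma$ has no element in $(\gamma, R\gamma]$.
Let $\sigma$ be the largest element of $\Sigma \cup \{0\}$ not exceeding $\gamma$.
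Then $\gamma^+ \leq R\sigma$.
\end{Lem}
\begin{proof}
Since $a \cdot y \leq a \cdot x^* \leq a \cdot x$, (\ref{eqn:sharp}) gives
$\|x - x^*\| \leq \Delta\gamma$ and $\|x^* - y\| \leq \Delta\gamma$.
By (S) and the assumption,
any constraint whose slack at $x^*$ is at most $R\gamma$ has slack at most $\rho\sigma$ there.
We apply this three times.

First, the vertex $y$ is determined by $m$ linearly independent tight constraints.
Their slacks at $x^*$ are at most $m\Delta\gamma$, and hence at most $\rho\sigma$.
The inverse of their matrix has entries of absolute value at most $(m-1)!$.
Thus $\|x^* - y\| \leq \Delta\rho\sigma$.

Second, an edge $e$ that is not heavy satisfies
$x^*(e) \leq n^2\tau + \Delta\gamma \leq R\gamma$, and hence $x^*(e) \leq \rho\sigma$.
Thus $\phi(\Pi) \leq \sum_{W \in \Pi} x^*(\delta W) \leq 2m\rho\sigma$.

Third, by (\ref{eqn:D}), every $X \in {\cal M}_e$ satisfies
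$h_{x^*}(X) \leq n^2\tau/4 + m\Delta\gamma \leq R\gamma$, and hence $0 \leq h_{x^*}(X) \leq \rho\sigma$.
Thus $|h_y(X)| \leq \rho\sigma + m\|x^* - y\| \leq 2m\Delta\rho\sigma$.

The chains have at most $(n-1)^2$ members in total.
So $\mu \leq 2mn^2\Delta\rho\sigma = 2\rho^2\Delta\sigma$.
Since $a \cdot x^+ \leq a \cdot (y + \mu r)$ and $\val({\cal L}^+) \geq a \cdot y$,
we get $\gamma^+ \leq \mu\, a \cdot r \leq R\sigma$.
\end{proof}

Let $J$ be the union of the intervals $[\sigma/R, R\sigma]$ over $\sigma \in \Sigma$.
By (\ref{eqn:linear}), $\gamma$ lies in any one of these intervals
for at most $1 + 2\rho \ln R$ iterations.
If $\gamma \not\in J$, then Lemma~\ref{lem:jump} applies and gives $\gamma^+ \leq R\sigma < \gamma$,
where $R\sigma \in J \cup \{0\}$.
So $\gamma$ lies in each of the at most $|\Sigma| + 1$ components of $(0,\infty) \setminus J$
for at most one iteration.
Once $\gamma = 0$, we have $y = x$ by (\ref{eqn:sharp}), and the algorithm stops.
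Therefore the number of iterations is
\[
O\left((|\Sigma|+1)\, \rho \log R\right) = O\left( (n^3 + m + p)\, m^4 n^2 \log m \right).
\]
A laminar family has $O(n)$ members.
So, by (T), (H) and Lemmas~\ref{lem:compute} and~\ref{lem:step2},
each iteration needs polynomially many operations and oracle calls.

It remains to bound the size of the numbers.
The only numerical data that the next iteration uses is $x$,
since the dual solution is recomputed from ${\cal L} \cup {\cal F}$.
The points $w$ and $y$ come from vertices of systems with $\{0,\pm1\}$-matrices of polynomial size.
Hence, by the last sentence of Lemma~\ref{lem:compute},
the entries of $x^+$ are linear combinations of the entries of $x$ and $b$
and of polynomially many values of $f$.
The coefficients have a common denominator, and this denominator and all numerators
have bit length bounded by a fixed polynomial in $n,m,p$.
These lengths grow only additively over the iterations.
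So all numbers have polynomial size, and the proof of Theorem~\ref{thm:main} is complete.

\section{Implications}\label{sec:implications}
Suppose that $f$ is integer-valued and that the edges have integer capacities, possibly infinite.
Jain's iterative rounding~\cite{Jain01} finds an integer cover of $f$
whose cost is at most twice the LP optimum.
In each of at most $m$ rounds it computes an optimal vertex of the cut-covering LP
with some variables fixed at integers, and then rounds up and fixes the variables of value at least $1/2$.
All these LPs have the form (\ref{eqn:LP}).
Counting rounding as one arithmetic operation, as in~\cite{FKPS}, we obtain:
\begin{Thm}
For every integer-valued skew-supermodular $f \geq 0$ given by the two oracles,
a $2$-approximate minimum-cost integer cover can be found in deterministic strongly polynomial time.
\end{Thm}
The strongly polynomial algorithm of~\cite{FKPS} has factor $2 + \epsilon$ and is for proper functions.
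For those functions the feasibility oracle amounts to one Gomory--Hu tree~\cite{GGW98}.

The {\em radial cone} of $P$ at $x \in P$ is the cone generated by $P - x$.
Optimality of $x$ can be tested over this cone.
The next result extends the theorem of Ventura and Eisenbrand~\cite{VE03}
from matchings and $T$-joins to the whole class.
\begin{Prop}
At every $x \in P$, the radial cone of $P$ has an extended formulation
with at most $n^3 + m + p$ inequalities.
\end{Prop}
\begin{proof}
By Theorem~\ref{thm:local}, $P - x$ and $Q(x) - x$ generate the same cone.
It is the projection of the cone generated by the solutions of (\ref{eqn:Q1})--(\ref{eqn:Q3}).
The origin is one of these solutions.
So the latter cone is described by deleting the inequalities that are not tight at the origin.
\end{proof}

With the side constraints, Theorem~\ref{thm:main} also applies outside network design.
For a polymatroid rank function $g$ on $U$, the {\em base polytope} consists of
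all $x \in \RR^U$ with $x(X) \leq g(X)$ for $X \subseteq U$ and $x(U) = g(U)$.
Linear optimization over the intersection of two base polytopes
is a submodular flow problem, and is known to be strongly polynomial; see~\cite{FT87,Fujishige}.
We obtain the same for any number of them.
\begin{Thm}
Let $g_1,\ldots,g_k$ be rational polymatroid rank functions on $U$, given by evaluation oracles.
A linear function can be minimized over the intersection of their base polytopes
in deterministic strongly polynomial time, where $k$ is part of the input.
\end{Thm}
\begin{proof}
Let $V$ consist of disjoint copies $U_1,\ldots,U_k$ of $U$ and one more vertex $o$.
Let $G$ be the star with center $o$, and identify each edge with its leaf.
For $X \subseteq V \setminus \{o\}$, put
\[
f(X) := \sum_{j=1}^k \left( g_j(U_j) - g_j(U_j \setminus X) \right).
\]
This function is nonnegative and supermodular, and $f(\emptyset) = 0$.
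For a function on ${\cal S}(V)$, condition (\ref{eqn:skew}) is unchanged when $X$ or $Y$ is complemented.
So $f$ is skew-supermodular on ${\cal S}(V)$.
As side constraints, require that $x(U_j) = g_j(U_j)$ for each $j$,
and that all copies of an element have equal weight.
Then $P$ is a copy of the intersection of the base polytopes.
Since $x(U_1)$ is fixed, we can make the cost nonnegative by adding a constant to all its entries on $U_1$.
To decide whether $z \geq 0$ covers $f$, minimize the submodular function $z(\delta X) - f(X)$
over $X \subseteq V \setminus \{o\}$, which takes strongly polynomial time~\cite{IFF01}.
Now apply Theorem~\ref{thm:main}.
\end{proof}

We finally consider Karzanov's setting.
A family ${\cal S}$ of bi-partitions with nonempty sides is {\em cross-closed} (or uncrossable)
if, for crossing $X,Y \in {\cal S}$, it contains both $X \cap Y$ and $X \cup Y$,
or both $X \setminus Y$ and $Y \setminus X$.
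Its indicator function satisfies (\ref{eqn:skew}) for pairs of members,
but possibly not for other pairs.
\begin{Prop}
Theorems~\ref{thm:main} and~\ref{thm:local} also hold
when $f$ is the indicator function of a cross-closed family.
\end{Prop}
\begin{proof}
Condition (\ref{eqn:skew}) was used in three places.
In Lemma~\ref{lem:super}, the assumption $h(X), h(Y) < x(e)$ implies $f(X), f(Y) > 0$.
So $X$ and $Y$ are members, and the proof stands.

In place of (H), first set $\lambda$ to zero outside ${\cal S}$,
which keeps the objective value and feasibility.
Then use~\cite[Theorem 2]{Kar96}, which is the statement (H)
for weights supported on a cross-closed family.

In place of Lemma~\ref{lem:bound}, put $F := 1$,
and let $\phi(\Pi) \in \{0,1\}$ be the maximum of $f$ over the unions of members of $\Pi$.
This is found by one oracle call,
with weight $1$ on the pairs inside a member of $\Pi$ and weight $0$ on the others.
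If $X$ attains the maximum, then $\phi(\Pi) \leq x^*(\delta X) \leq \sum_{W \in \Pi} x^*(\delta W)$.
This is the bound needed in Lemma~\ref{lem:jump}.
\end{proof}
For cross-closed families the feasibility oracle cannot be dropped,
since exponentially many evaluations are needed to tell a one-member family from the empty family.
This example does not apply when (\ref{eqn:skew}) holds for all pairs.
In that case we have not been able to decide whether
polynomially many evaluations of $f$ suffice to test feasibility.
By Theorem~\ref{thm:main}, this test is the only obstacle to solving (\ref{eqn:LP}) by evaluations alone.

\end{document}
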